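# Self-Enforcing Frequency Division within One Coherence Period under Incomplete Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish wireless systems that share a band tend to spread their power over all of it, even when frequency division multiplexing (FDM) would serve each of them far better. We study $N$ users who meet for a single flat-fading coherence period. They treat interference as noise, know only the gains into their own receivers, and may transmit any spectra. At a few agreed sensing instants they observe, without error, the spectra used so far.

For independent Rayleigh, Rician or Nakagami links with arbitrary path losses, two sensing instants suffice at high SNR for an exact perfect Bayesian equilibrium in which every user gets at least a fraction $1-o(1)$ of its FDM rate. With three instants, the expected shortfall in rate tends to zero. At any fixed SNR, finitely many instants secure, up to any $\epsilon>0$, the expected rates of a binding agreement to use FDM whenever all users prefer it.

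For two users with continuously distributed interference-to-signal ratios and a mild moment condition, we obtain a dichotomy. If the product of the two ratios exceeds one with positive probability, two instants give the full degrees of freedom. Otherwise full spread is the only equilibrium outcome. One instant does not suffice in general. Incomplete information is essential: with known gains and weak interference, no finite number of instants helps.

## I. Introduction

Systems in an unlicensed band interfere with one another, and no authority can force them to share it efficiently. A sharing protocol is therefore useful only if following it is a Nash equilibrium (NE). In the flat Gaussian interference channel, full spread (FS) of the power is always a NE, and with known gains and weak interference it is the only one [2]. FS rates stay bounded as the power grows, whereas FDM rates grow logarithmically.

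The usual remedy is an infinitely repeated game, in which the threat of FS supports efficient sharing [2], [4], [5]. This requires a relationship with no known end. Le Treust and Lasaulce [6] treat a finite horizon, but for energy-efficient power control. The spectrum game has a particular obstacle: a user can always guarantee its FS rate, so no punishment is harsher than the FS equilibrium itself. Cooperation then unravels from the last stage, as in the prisoner's dilemma.

A second line of work takes into account that users rarely know each other's channels. Adlakha, Johari and Goldsmith [3] showed, for a restricted set of actions, that FS is the only symmetric pure equilibrium of the one-shot Bayesian game. They also showed how a primary user can use its reputation to keep a rival out. Noam, Leshem and Messer [1] assigned subbands in advance and let two users choose between FDM and FS. For heavy-tailed interference-to-signal ratios (ISRs) they found $\epsilon$-NE points at high SNR that improve on FS. In these points only users with a large ISR choose FDM, so under weak interference most of the cooperative rate is still lost.

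This paper asks whether the *whole* FDM rate can be made self-enforcing within one coherence period. We keep the information structure of [1] and allow any number of users and arbitrary spectra. We add one resource, which [1] sets aside because of its overhead: users may sense and reshape their spectra during the period. At high SNR, two such occasions are enough in the common fading models, however weak the mean interference is. Under the same weak interference, fully informed users would be held to FS with high probability.

The underlying idea is due to Kreps, Milgrom, Roberts and Wilson [7]: a small probability that players like mutual cooperation can stop the unravelling. Here fading supplies such players, because a user in a deep fade answers FDM with FDM. We also borrow the use of a closing phase to discipline earlier play [8], and of unequal stakes across periods [9]. The new element is a test, based on silence, that picks out the rare users in deep fades and at the same time rewards all the others. In the common fading models at high SNR, a single test round works no matter how rare those users are.

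Section II defines the game. Section III describes the protocol and the best response in its last round. Section IV gives the equilibrium points and the converse results. Section V applies them to common channel models, and Section VI concludes. Proofs are in the Appendix.

## II. Problem Formulation

### A. Notation and Definitions

There are $N\ge2$ users. The band, the coherence period and the noise power spectral density (PSD) are normalized to one, and each user has power $P$. The power gain from transmitter $j$ to receiver $i$ is $G_{ij}>0$, constant over the band and the period. The *type* of user $i$ is $\theta_i=(G_{i1},\dots,G_{iN})$. Put
$$n_i=\frac1{PG_{ii}},\qquad z_{ij}=\frac{G_{ij}}{G_{ii}},\qquad S_i=\sum_{j\ne i}z_{ij},\qquad M_i=\min_{j\ne i}z_{ij}.$$
Logarithms are natural. We write $h(v)=\log(1+1/v)$, so that $1/(1+v)\le h(v)\le1/v$. The following assumption is in force throughout.

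**Assumption 1.** The types are independent, their laws do not depend on $P$, and $\mathrm E[G_{ij}^{\nu}+G_{ij}^{-\nu}]<\infty$ for some $\nu>0$ and all $i,j$.

At each time $t$, user $i$ transmits with PSD $Pp_i(t,f)$, where $p_i\ge0$ and $\int_0^1p_i(t,f)\,df\le1$. Its rate at that time is
$$u_i=\int_0^1\log\Big(1+\frac{p_i}{n_i+\sum_{j\ne i}z_{ij}p_j}\Big)df .$$
FS means $p_i\equiv1$.

A vector of *shares* $\beta$ has positive entries that sum to one. It divides the band into subbands of widths $\beta_1,\dots,\beta_N$. The full-power spectra that are constant on each subband form the set $\Delta_\beta=\{x\in\mathbb R_+^N:\sum_l\beta_lx_l=1\}$. FDM for user $i$ is the point with $x_i=1/\beta_i$. Mutual FS and mutual FDM give the rates
$$u_i^{\rm FS}=h(n_i+S_i),\qquad u_i^{\rm FDM}=\beta_ih(\beta_in_i).$$
We set $D_i=u_i^{\rm FDM}-u_i^{\rm FS}$ and $\Gamma_i=h(n_i)-u_i^{\rm FS}>0$.

Jensen's inequality gives three facts that are used repeatedly:

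- $0\le u_i\le h(n_i)$.
- FS is optimal against flat interference.
- FS earns at least $u_i^{\rm FS}$ against any spectra, and strictly more if the interference is not flat.

At each frequency, every user except one with the largest PSD has SINR at most $1/M_i$. Hence, even with full cooperation,
$$\sum_iu_i\le\log\big(1+NP\max_iG_{ii}\big)+\sum_ih(M_i).\tag{1}$$

### B. The Bayesian Interference Game with Sensing

**Definition 1.** The *sensing instants* $0<t_1<\dots<t_{R-1}<1$ divide the period into $R$ rounds. User $i$ knows $\theta_i$ and the laws of the other types. At the start of each round the users simultaneously choose their waveforms $p_i(t,f)$ for that round, possibly at random. At its end they observe all the waveforms used. The payoff of user $i$ is
$$\pi_i(\theta_i)=\mathrm E\Big[\int_0^1u_i\,dt\,\Big|\,\theta_i\Big].$$

**Definition 2.** A strategy profile is a NE if no type of any user can raise its payoff by changing its strategy. It is a *perfect Bayesian equilibrium* (PBE) if this also holds after every history, under beliefs that follow Bayes' rule wherever it applies.

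For a family of equilibria indexed by $P$, the *degrees of freedom* (DoF) of user $i$ are $d_i=\limsup_{P\to\infty}\mathrm E\pi_i/\log P$. The sum DoF are defined in the same way from $\sum_i\mathrm E\pi_i$. By (1), they are at most one.

The model calls for three remarks.

- The game of [1] has two users, no sensing instant, and only the actions FDM and FS.
- The sensing instants, like the subbands, are agreed in advance from $P$ and the channel statistics. Users learn nothing between them.
- With two users, a receiver obtains the other spectrum by measuring its interference. With more users we assume that the spectra are observed. Our equilibria use only one bit of each observation, namely whether everyone has conformed.

## III. The Protocol and the Best Response

### A. The Protocol

The period has three parts.

1. There are $k$ *FDM rounds*, of lengths $w_1\ge\dots\ge w_k$. Each user is asked to use FDM with shares $\beta$.
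2. There are $K$ *test rounds*, each of length $w$ and divided into $N$ equal slots. In slot $j$ of test round $r$, user $j$ is asked to use FS. Every other user $i$ is asked to be silent for the first $\ell_{i,r}>0$ time units of the slot, and then to use FS.
3. There is a *last round*, of length $\eta$, in which each user plays a best response to the others.

After any departure from the prescribed waveforms, all users switch to FS for the rest of the period.

Silence is cheap for a user with large ISRs, so mainly such users pass the tests. If all users pass, FDM in the last round is in the interest of almost all of them, and this repays their silence. An ordinary user does not intend to pass. It conforms in the FDM rounds because, with a small probability, all the others will be silent during its test slot. That event is worth about $\log P$ per unit time, while the gain from cheating on FDM stays bounded.

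### B. Best Response in the Last Round

The last round uses shares $s$, which may differ from $\beta$. Fix $\rho>1$ and write $s_*=\min_ls_l$.

**Definition 3.** A type $\theta_i$ is *strong* if one of the following holds:

- (S1) $n_i\le1$, and $z_{ij}\ge\rho s_j/s_i$ for all $j\ne i$.
- (S2) $M_i\ge3(1+n_i)/s_*$.

**Lemma 1.** There is $\gamma_0\in(0,1/(4N)]$, depending only on $s$ and $\rho$, with the following property. Let $0<\gamma\le\gamma_0$. Suppose that the opponents of user $i$ choose independently from $\Delta_s$, that each chooses FDM with probability at least $1-\gamma$, and that each almost surely has PSD at least $1/2$ on its own subband.

Then the best response $x$ of user $i$ is FDM if $\theta_i$ is strong, and it has $x_i\ge1/2$ if $n_i\le1$. Its expected rate exceeds $u_i^{\rm FS}$ by an amount $W_i$ that satisfies
$$\underline W_i:=(1-N\gamma)s_ih(s_in_i)-u_i^{\rm FS}\ \le\ W_i\ \le\ s_ih(s_in_i)+h(M_i/2)=:\overline W_i.\tag{2}$$

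*Proof:* See Appendix A.

## IV. Equilibrium Points of the Game

### A. Derivation of FDM Equilibrium Points

We first give a sufficient condition for the protocol to be an equilibrium. Fix $P$, $\beta$, and $s,\rho,\gamma$ as in Lemma 1. Choose thresholds $\tau_i>0$, numbers $b_i\in(0,1]$, and $\delta\in[0,1]$. Put
$$b=\prod_ib_i,\qquad \lambda=(N-1)\max_i\tau_i,\qquad \chi=\frac{\min_i\tau_i}{\max_i\tau_i},\qquad a=\frac{\chi b^3}N .$$
Let $\eta=\chi\lambda^Kw/N$, and let the round lengths sum to one. The protocol is run in one of two modes:

- *Single test:* $K=1$. We set $\kappa=\lambda/b^2$.
- *Repeated test:* $2^Kb>1$ and all $\tau_i$ are equal. We set $\kappa=34N\lambda$.

Define three sets of types of user $i$.

- $U_i$ consists of the types with $h(n_i+M_i)<\tau_i\underline W_i$. They will want to pass the tests.
- $V_i$ consists of the types that are not strong and satisfy $h(n_i+M_i)\le\kappa h(n_i)$. In single-test mode they must also satisfy $h(n_i+S_i)\le\tau_i\overline W_i$. These are the unwanted types that might pass.
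- $Q_i$ consists of the types with $D_i\ge0$ that satisfy, for every $r\le k$,
$$(1-\delta)D_i\sum_{r<r'\le k}w_{r'}+aw\Gamma_i>w_r\big(h(M_i)+\delta h(n_i)\big).\tag{3}$$

**Proposition 2.** Suppose that for every $i$
$$\kappa\le\frac{s_*}8,\qquad \Pr(U_i\cap Q_i)\ge b_i,\qquad \Pr(V_i)\le\gamma b_i,\qquad \delta\ge\min\Big\{1,\sum_j\Pr(Q_j^c)\Big\}.\tag{4}$$
Then, for suitable silence durations $\ell_{i,r}$, the game has a PBE in which every type in $Q_i$ conforms in the FDM rounds as long as all users have done so.

*Proof:* See Appendix B.

### B. Existence of Efficient Equilibrium Points

**Definition 4.** The fading is *standard* if all gains are independent, have finite moments of all positive orders, and satisfy
$$cx^m\le\Pr(G_{ij}\le x)\le Cx^m\quad(0<x\le1),\qquad \Pr(G_{ij}>x)\ge ce^{-Cx}\quad(x>0).$$
The positive constants $c,C,m$ may depend on the link.

**Theorem 3.** Assume one of the following:

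- (A) The fading is standard.
- (B) $N=2$ and $\Pr(z_{12}z_{21}>1)>0$.
- (C) Every $M_i$ has unbounded support.

Let $K=1$ in cases (A) and (B). In case (C), let $K$ be a sufficiently large constant that depends only on the laws of the types.

For all shares $\beta$ and every $k\ge1$ there are $P_0$ and $C_0$ such that, for every $P\ge P_0$, some choice of $k+K$ sensing instants admits a PBE with
$$\pi_i(\theta_i)\ge\max\Big\{u_i^{\rm FS},\ \Big[1-C_0\Big(\frac{\log\log P}{\log P}\Big)^k\Big]u_i^{\rm FDM}\Big\}\tag{5}$$
for every user and every type.

*Proof:* See Appendix C.

In cases (A) and (B), two sensing instants give $\mathrm E\pi_i\ge\mathrm Eu_i^{\rm FDM}-O(\log\log P)$. By (1), selfishness then costs no DoF, and the DoF can be divided in any positive proportions. With three instants, the expected shortfall is $O((\log\log P)^2/\log P)$, which tends to zero.

At a fixed SNR, some types prefer mutual FS to mutual FDM, and no equilibrium can give them less than their FS rate. A natural benchmark is then a binding agreement to use FDM when $D_j\ge0$ for all $j$, and FS otherwise.

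**Theorem 4.** Let the fading be standard. For every $P>0$, all shares $\beta$ and every $\epsilon>0$, some finite set of sensing instants admits a PBE in which $\pi_i(\theta_i)\ge u_i^{\rm FS}$ for all types, and
$$\mathrm E\pi_i\ge\mathrm Eu_i^{\rm FS}+\mathrm E\big[D_i\,\mathbf 1\{D_j\ge0\text{ for all }j\}\big]-\epsilon\qquad\text{for all }i.\tag{6}$$

*Proof:* See Appendix D.

### C. Necessity of the Conditions

**Theorem 5.**

(a) Suppose that one of the following holds almost surely:

- (i) $N=2$, and $z_{12}<\zeta$ and $z_{21}<1/\zeta$ for some constant $\zeta>0$.
- (ii) $z_{ij}\le\bar z_{ij}$ for constants with $\sum_{j\ne i}\bar z_{ij}<1$ for every $i$.

Then, for every $P$ and every finite set of sensing instants, in every NE all users almost surely use FS at almost all times.

(b) With no sensing instant, every family of NE points has $d_j\le\mathrm E\min\{1,S_i\}$ for all $i\ne j$.

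(c) Let $N=2$ and $z_{12},z_{21}\le2$ almost surely. With one sensing instant, which may depend on $P$, every family of NE points has $d_j\le C_1\mathrm Ez_{ij}$ for $i\ne j$. Here $C_1$ is an absolute constant.

*Proof:* See Appendix E.

**Corollary 6.** Let $N=2$ and let the ISRs have continuous distributions. If $\Pr(z_{12}z_{21}>1)>0$, then two sensing instants give sum DoF one. Otherwise FS is the only NE outcome, at every SNR and for any finite number of instants. The number two cannot be lowered in general.

*Proof:* The first claim is Theorem 3(B). If the probability is zero, independence shows that the essential suprema of the ISRs have product at most one. There are no atoms at these suprema, so Theorem 5(a)(i) applies. Finally, take ISRs in $(0,2]$ that have small means but exceed one with positive probability. Theorem 5(c) makes the DoF with one instant as small as we wish. ∎

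**Corollary 7.** If all gains are made common knowledge, then with any finite number of sensing instants the equilibrium sum DoF are at most $\Pr(\max_iS_i\ge1)$. For $N=2$ they are at most $\Pr(z_{12}z_{21}\ge1)$.

*Proof:* Condition on the gains. Outside the stated event, Theorem 5(a) gives FS, with rates at most $h(M_i)$. On the event, use (1). ∎

## V. The Game in Common Channel Models

Independent Rayleigh and Rician links are standard with $m=1$. Nakagami links are standard with $m$ equal to their fading parameter. Theorems 3 and 4 therefore cover any combination of these models, with arbitrary mean gains. The sufficient condition in [1] requires $m\le1$ on the direct links, and no such restriction is needed here. Case (C) of Theorem 3 also covers independent log-normal links.

Consider two users in Rayleigh fading whose mean cross gain is $\alpha$ times the mean direct gain. Then $\Pr(z_{ij}>z)=\alpha/(\alpha+z)$. With $y=\alpha^{-2}\ne1$, integration gives
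$$\mathrm E\min\{1,z_{ij}\}=\alpha\log(1+1/\alpha),\qquad \Pr(z_{12}z_{21}\ge1)=\frac{y\log y-y+1}{(y-1)^2}.$$
In the equilibria of [1], a user chooses FDM only if its ISR exceeds $1/2$. Their sum DoF are therefore at most $2\alpha/(1+2\alpha)$. At a mean interference level of $-10$ dB, that is $\alpha=0.1$, the comparison is as follows.

| Information | Sensing instants | Spectra | Equilibrium sum DoF |
|---|---|---|---|
| Complete | any finite number | arbitrary | at most 0.037 |
| Incomplete, as in [1] | none | FDM or FS | at most 0.17 |
| Incomplete | none | arbitrary | at most 0.48 |
| Incomplete | two | arbitrary | 1 is attained |

As $\alpha\to0$, the first three bounds vanish and the last value stays at one.

## VI. Conclusions

When users can sense each other's spectra, efficient sharing needs neither a lasting relationship nor an exchange of channel gains. The results can be summarized as follows.

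- In standard fading, two sensing instants make the full DoF self-enforcing for any number of users. With more instants, voluntary FDM is approximately enforceable at every SNR.
- For two users with continuous ISRs, what matters is whether strong interference is possible, and not how likely it is.
- Publishing the channel gains can destroy almost all of the benefit.

These are existence results, and FS remains an equilibrium as well. The threshold $P_0$ and the number of rounds in Theorem 4 may be very large, and the silences may be very short. Noisy or continuous sensing is not covered. We also leave open whether one instant suffices for particular laws such as Rayleigh fading.

## Appendix

The index $i$ is dropped from $n,M,S,D,\Gamma,W$ when a single user is under discussion.

### A. Proof of Lemma 1

By concavity, user $i$ loses nothing by averaging its waveform over time and over each subband. It also uses full power, so we may restrict it to $\Delta_s$.

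Let $I_l$ be the random normalized interference on subband $l$, and put $\psi_l=\mathrm E[1/(n+x_l+I_l)]$. The expected rate is strictly concave on $\Delta_s$. A point $x$ maximizes it if and only if $\psi_l$ is largest at every $l$ with $x_l>0$. We have $I_i=0$ with probability at least $1-N\gamma\ge3/4$, so
$$\psi_i\ge\frac{1-N\gamma}{n+x_i}.\tag{7}$$

Let $x$ be FDM and let $j\ne i$. Under (S1), $I_j\ge\rho/s_i$ with probability at least $1-\gamma$, and $I_j\ge s_*/2$ always. Hence
$$\psi_j\le\frac1{n+\rho/s_i}+\frac{2\gamma}{s_*}<\frac{1-N\gamma}{n+1/s_i}\le\psi_i .$$
The strict inequality holds for all $n\in[0,1]$ once $\gamma_0$ is small, because $\rho>1$. Under (S2),
$$\psi_j\le\frac2M\le\frac{2s_*}{3(1+n)}<\frac{3s_i}{4(1+n)}\le\psi_i .$$
In both cases FDM is the best response.

Now let $n\le1$ and let $x$ be the best response. Some subband $l$ has $x_l\ge1$, so $\psi_i\le\psi_l\le1/(n+1)$. With (7) this gives $x_i\ge1-N\gamma(n+1)\ge1/2$.

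The lower bound in (2) is obtained by playing FDM. For the upper bound, subband $i$ contributes at most $s_ih(s_in)$. The other subbands have interference at least $M/2$, so together they contribute at most $h(M/2)$. ∎

### B. Proof of Proposition 2

*Step 1: Plans.* We first consider an auxiliary game in which each user chooses one of the following plans.

- $\mathsf F(r,x)$: conform before FDM round $r$, and leave in that round by sending $x\in\Delta_\beta$.
- $\mathsf T(r)$: conform before test round $r$, and leave in that round by sending FS.
- $\mathsf L(x)$: conform until the last round, and then send $x\in\Delta_s$.

After a round in which some user leaves, all users send FS. The plans form a compact metric space. The *gain* of a plan is its expected payoff minus $u_i^{\rm FS}$.

Let $\mu_j$ be the law of user $j$'s plan. Call $\mu=(\mu_j)$ *admissible* if, for every $j$:

- the $\mathsf F$ plans have probability at most $\Pr(Q_j^c)$;
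- the $\mathsf L$ plans have probability at least $b_j$;
- given an $\mathsf L$ plan, $x$ is FDM with probability at least $1-\gamma$, and $x_j\ge1/2$ almost surely.

The admissible profiles form a nonempty, convex, weakly closed set.

For admissible $\mu$, let $e_{j,r}$ be the probability that user $j$'s plan conforms in test round $r$, given that it conforms in all earlier rounds. Put
$$q_r=\prod_je_{j,r},\qquad q_{-i,r}=\prod_{j\ne i}e_{j,r}.$$
Then $q_1\cdots q_K\ge b$. Define
$$g_{K+1}=\eta,\qquad g_r=\frac{q_r^2g_{r+1}}\lambda,\qquad \ell_{i,r}=\frac{q_{-i,r}\,g_{r+1}}{(N-1)\tau_i}.\tag{8}$$
These numbers are positive and continuous in $\mu$. Since $\lambda\le\kappa\le1/8$, we have $\ell_{i,r}\le\eta\lambda^{-K}/\chi=w/N$, so the silences fit into the slots. Moreover,
$$q_r\min_j\ell_{j,r}\ge g_r,\qquad bg_1\ge b^3\eta\lambda^{-K}=aw.\tag{9}$$
In Steps 2 to 4 we fix an admissible $\mu$ and these durations, and study the optimal plans of user $i$.

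*Step 2: Types in $U_i$ prefer to pass every test.* Condition on the event that all opponents conform before test round $r$. This event has positive probability and preserves their independence.

With probability at least $q_r$, all opponents are silent during the first $\min_j\ell_{j,r}$ time units of slot $i$. By (9), FS therefore gains at least $g_r\Gamma$ in this round.

Let $c_r$ be the expected loss in this round from conforming instead of sending FS. In slot $j$, user $j$ transmits whether it conforms or not. The rate that user $i$ gives up while silent thus lies between $h(n+S)$ and $h(n+M)$. By (8),
$$\frac{q_{-i,r}g_{r+1}}{\tau_i}\,h(n+S)\le c_r\le\frac{q_{-i,r}g_{r+1}}{\tau_i}\,h(n+M).\tag{10}$$
Now consider the slot of the weakest interferer of user $i$. With probability at least $q_r$, that interferer is the only active opponent during the first $\min_j\ell_{j,r}$ time units. Hence also
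$$c_r\ge g_rh(n+M).\tag{11}$$

For $r<K$, the conditional advantage of $\mathsf T(r+1)$ over $\mathsf T(r)$ is at least $q_{-i,r}g_{r+1}\Gamma-c_r$. By Lemma 1, the conditional advantage of the best $\mathsf L$ plan over $\mathsf T(K)$ is
$$q_{-i,K}\,g_{K+1}W-c_K,\tag{12}$$
with $W$ as in (2). Since $\underline W\le\Gamma$, (10) shows that all these advantages are positive on $U_i$.

*Step 3: Types in $Q_i$ reject every $\mathsf F$ plan.* Let $r^*$ be the first FDM round in which an opponent's plan leaves, with $r^*=\infty$ if there is none. By admissibility and (4), $\Pr(r^*<\infty)\le\delta$ and $\Pr(r^*=\infty)\ge b$. Compare $\mathsf T(1)$ with $\mathsf F(r,x)$ for a type with $D\ge0$.

- If $r^*<r$, the two plans give the same payoff.
- If $r^*=r$, then $\mathsf T(1)$ loses at most $w_rh(n)$.
- If $r^*>r$, then $\mathsf T(1)$ loses at most $w_rh(M)$ in round $r$. Indeed, FDM maximizes the rate on the user's own subband, and the interference elsewhere is at least $M$. The plan then gains $D$ per unit time in each later FDM round before $r^*$. If $r^*$ is finite, it loses at most $w_{r^*}h(n)\le w_rh(n)$ in round $r^*$. Given $r^*=\infty$, it gains at least $g_1\Gamma$ in expectation in the first test round.

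By (9), the expected advantage of $\mathsf T(1)$ is at least the left side of (3) minus the right side. This is positive on $Q_i$. With Step 2, it follows that every optimal plan of a type in $U_i\cap Q_i$ is an $\mathsf L$ plan.

*Step 4: A type that passes is strong or lies in $V_i$.* Suppose that an $\mathsf L$ plan is optimal. We claim that
$$h(n+M)\le\kappa h(n).\tag{13}$$
After test round $r$, all users send FS except during a set of times of length at most
$$T_r=\eta+N\sum_{r<r'\le K}\max_j\ell_{j,r'}.$$
The $\mathsf L$ plan is at least as good as $\mathsf T(r)$, so $c_r\le T_rh(n)$. By (11), it suffices to find one $r$ with $T_r\le\kappa g_r$.

In single-test mode, $T_1=\eta=\lambda g_1/q_1^2\le\kappa g_1$.

In repeated-test mode, consider the partial sums $\sum_{r'\le j}\log(2q_{r'})$ for $0\le j\le K$. The first is zero and the last is positive. They are therefore minimized at some $j=r-1<K$. For this $r$ and all $r\le r'\le K$,
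$$q_r\cdots q_{r'}\ge2^{-(r'-r+1)},\qquad\text{and hence}\qquad g_{r'+1}\le(4\lambda)^{r'-r+1}g_r .$$
Since $\ell_{j,r'}\le g_{r'+1}/\lambda$ and $4\lambda\le1/2$, we obtain
$$T_r\le4\lambda g_r+\frac N\lambda\cdot\frac{(4\lambda)^2}{1-4\lambda}\,g_r\le34N\lambda g_r .$$
This proves (13).

In single-test mode, (12) is nonnegative, so (10) and (2) also give $h(n+S)\le\tau_i\overline W$. In both modes, the type is therefore strong or lies in $V_i$.

If $n>1$, then (13) gives $1+n+M\ge n/\kappa\ge4(1+n)/s_*$, which implies (S2). Lemma 1 now shows that every optimal $\mathsf L(x)$ has $x_i\ge1/2$, and that $x$ is FDM unless the type lies in $V_i$.

*Step 5: Fixed point.* Steps 2 to 4 and (4) show that any profile of best responses to an admissible $\mu$ is admissible. In particular, the $\mathsf L$ plans have probability at least $b_i$, and those other than FDM have probability at most $\gamma b_i$.

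Following [10], represent a strategy by a joint law of type and plan that has the given type marginal. These laws form a convex, weakly compact set. The gain is jointly continuous in the type, the plan and $\mu$, and its absolute value is at most $h(n)$. Best responses are exactly the laws that maximize the integral of the gain divided by $1+h(n)$, which is a bounded continuous function. The best-response correspondence therefore has nonempty convex values and a closed graph.

The Fan–Glicksberg theorem [11] states that such a correspondence, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point. Apply it to the strategy profiles whose plan laws are admissible. Fix the durations (8) at their values at the fixed point. After a change on a null set, every type chooses an optimal plan.

*Step 6: Return to the original game.* No optimal plan is $\mathsf F(r,x)$ with $x$ equal to FDM. To see this, compare it with conforming in round $r$ and sending FS in the next round. The payoff in round $r$ is the same. The gain in the next round is strictly positive, because all opponents conform there with positive probability. So a user leaves exactly when its waveform visibly departs from the protocol.

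Let users follow their plans while everyone conforms, and send FS after any departure. A type that reaches a round contrary to its own plan, with no departure so far, follows its best remaining plan.

After a departure, the opponents send FS whatever happens, so FS is optimal under any belief. Every history without a departure has positive probability, and Bayes' rule gives the beliefs used above.

At such a history, a departing waveform triggers FS by the opponents, so it yields no later gain. In an FDM round, concavity shows that it earns no more than some $x\in\Delta_\beta$. In a test round the interference is flat at every time, so it earns no more than FS. In the last round, no waveform beats the best $x\in\Delta_s$. Thus no strategy does better than the best remaining plan, and the profile is a PBE. ∎

### C. Proof of Theorem 3

Write $L=\log P$ and take $\tau_i=\vartheta_i/L$, with constants $\vartheta_i>0$ chosen below. Set
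$$b_i=\tfrac12\Pr\big(h(M_i)<\vartheta_i(1-N\gamma)s_i\big).$$
For each fixed type, as $P\to\infty$, we have $n\to0$, $h(n)/L\to1$, $\underline W/L\to(1-N\gamma)s_i$ and $\overline W/L\to s_i$. Fatou's lemma gives $\liminf\Pr(U_i)\ge2b_i$. In single-test mode it also gives
$$\limsup\Pr(V_i)\le\Pr\big(z_{ij}<\rho s_j/s_i\text{ for some }j\ne i,\ \ h(S_i)\le\vartheta_is_i\big).\tag{14}$$
We first choose the constants so that $b_i>0$ and $\limsup\Pr(V_i)<\gamma b_i$.

*Case (A).* Use a single test, with $s_l=1/N$, $\rho=2$, $\gamma=\gamma_0$ and $\vartheta_i=\vartheta\le1$. Let $G^-$ and $G^+$ be the minimum and the sum of the cross gains at receiver $i$, and let $m$ be the exponent of $G_{ii}$. By independence, for some $c'>0$,
$$2b_i\ge\Pr(M_i>2N/\vartheta)=\Pr\big(G_{ii}<\vartheta G^-/(2N)\big)\ge c'\vartheta^m .$$
The inequality $h(S_i)\le\vartheta/N$ implies $S_i\ge1/\vartheta$. The right side of (14) is therefore at most
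$$\Pr(G^-/2<G_{ii}\le\vartheta G^+)\le C'\vartheta^m\,\mathrm E\big[(G^+)^m\mathbf 1\{G^-<2\vartheta G^+\}\big].$$
By dominated convergence this is $o(\vartheta^m)$ as $\vartheta\to0$. A small $\vartheta$ suffices.

*Case (B).* Use a single test, and write $z_1=z_{12}$ and $z_2=z_{21}$. There are $0<\zeta_i<\zeta_i'$ with $\zeta_1\zeta_2>1$ and $\Pr(z_i>\zeta_i')>0$. Take $\rho=\sqrt{\zeta_1\zeta_2}$ and $s_2/s_1=\sqrt{\zeta_1/\zeta_2}$, so that $\rho s_j/s_i=\zeta_i$. For small $\gamma\le\gamma_0$ we can choose $\vartheta_i$ with
$$h(\zeta_i')<(1-2\gamma)\vartheta_is_i<\vartheta_is_i<h(\zeta_i).$$
Then $b_i>0$, and the event in (14) is empty.

*Case (C).* Take $s_l=1/N$, $\rho=2$, $\gamma=\gamma_0$, and $\vartheta_i=\vartheta$ with $34N^2\vartheta<h(2)$. Since $M_i$ is unbounded, $b_i>0$. Use repeated tests, with any fixed $K$ such that $2^Kb>1$. A type that lies in $V_i$ for arbitrarily large $P$ would have $M_i<2$ and $h(M_i)\le34N^2\vartheta$, which is impossible. So $\Pr(V_i)\to0$.

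In all three cases $\kappa\to0$, and $a>0$ does not depend on $P$. It remains to choose the lengths. For a constant $B$, put
$$\varepsilon=\frac{B\log L}L,\qquad w_r=w_1\varepsilon^{r-1},\qquad w=w_1\varepsilon^k,\qquad \delta=L^{-k},$$
and choose $w_1$ so that the total length is one.

Let $A=(k+1)/\nu$. By Assumption 1 and Markov's inequality, for large $P$ all gains in $\theta_i$ lie in $[L^{-A},L^A]$ with probability at least $1-\delta/N$. For these types and large $P$,
$$h(n)\le2L,\qquad u_i^{\rm FS}\le h(M)\le3A\log L,\qquad D\ge\beta_iL/2,\qquad \Gamma\ge L/2 .$$
Keep only the first term on the left of (3) if $r<k$, and only the second if $r=k$. The left side is then at least $\min\{\beta_i/4,a/2\}\,Bw_r\log L$. The right side is at most $w_r(3A\log L+2)$. For a large constant $B$, these types lie in $Q_i$. Hence (4) holds for all large $P$, and Proposition 2 gives a PBE.

In this PBE, any type can secure $u_i^{\rm FS}$ by sending FS. It can also conform throughout the FDM rounds, whose total length is at least $1-(K+1)\varepsilon^k$. All its opponents then conform in those rounds with probability at least $1-\delta\ge1-\varepsilon^k$. Since rates are nonnegative, $\pi_i\ge(1-(K+2)\varepsilon^k)u_i^{\rm FDM}$. This proves (5). ∎

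### D. Proof of Theorem 4

Use repeated tests, with $s_l=1/N$, $\rho=2$, $\gamma=\gamma_0$ and $\delta=1$. Let $\tau_i=\tau\le\min_l\beta_l$ be small enough that $\kappa=34N(N-1)\tau\le s_*/8$. The constants below may depend on $P$, but not on $\tau$.

We first bound $\Pr(U_i)$ from below. Choose an interval $[y_1,y_2]\subset(0,\infty)$ that contains $G_{ii}$ with positive probability. On this interval, $(1-N\gamma)s_ih(s_in)\ge2c_0$ for some $c_0>0$. Suppose in addition that every cross gain at receiver $i$ exceeds $y_2/(c_0\tau)$. Then $u_i^{\rm FS}\le h(n+M)<c_0\tau$, so $\underline W\ge c_0$ and the type lies in $U_i$. By Definition 4,
$$\Pr(U_i)\ge c'e^{-C'/\tau}.$$

A type in $V_i$ has $n\le1$, since otherwise (S2) holds, as shown in Step 4 of Appendix B. It therefore has $M<2$, and so $h(n)\ge h(3)/\kappa$. By Markov's inequality, for every $d>0$,
$$\Pr(V_i)\le\mathrm E(1+PG_{ii})^d\,\exp\Big(-\frac{d\,h(3)}{34N^2\tau}\Big).$$
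Choose $d$ large and then $\tau$ small, so that $\Pr(V_i)\le\gamma b_i$ with $b_i=\Pr(U_i)/2$. Then fix $K$ with $2^Kb>1$.

Fix a small $w$, and divide the remaining time into $k$ equal FDM rounds. Since $\Gamma>0$, the sets $Q_i$ increase to $\{D_i\ge0\}$ as $k\to\infty$. On $U_i$ we have $u_i^{\rm FS}\le h(n+M)<\tau h(n)\le u_i^{\rm FDM}$, so $U_i\subset\{D_i\ge0\}$. Thus (4) holds for large $k$, and Proposition 2 gives a PBE.

Every type can secure $u_i^{\rm FS}$. As in Step 3 of Appendix B, a type with $D_i\ge0$ obtains from the plan $\mathsf T(1)$ a gain of at least
$$\big(1-(K+1)w\big)D_i\prod_{j\ne i}\Pr(Q_j)-\frac{h(n_i)}k .$$
Take expectations over these types. Choosing $w$ small and then $k$ large gives (6), by independence. ∎

### E. Proof of Theorem 5

*Myopic play.* Call a user *myopic* in a round if its waveform maximizes its expected rate in that round, given its information $\mathcal F$. Here $\mathcal F$ includes the user's own randomization.

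In a NE, every user is almost surely myopic in the last round. In an earlier round, a user is almost surely myopic on any event in $\mathcal F$ on which all later equilibrium play is FS. Otherwise it could improve its current rate and then secure $u_i^{\rm FS}$ by sending FS. The improving waveform can be chosen measurably from a countable dense set, because the rate is Lipschitz in $L^1$.

Consider a myopic user with PSD $p$ and interference $I=\sum_{j\ne i}z_{ij}p_j$. Put $\psi=\mathrm E[1/(n+p+I)\mid\mathcal F]$. For almost every $t$, the optimality conditions say that $\int p\,df=1$ and that there is $\Lambda$ with $\psi\le\Lambda$, with equality where $p>0$. Consequently $\Lambda=\int p\psi\,df\le1$, and Jensen's inequality gives $\Lambda\ge\int\psi\,df\ge1/(n+1+S)$. Since also $\psi\le1/(n+p)$, we obtain
$$p\le1+S,\qquad \psi\le1,\qquad \int(p-1)\psi\,df\ge0.\tag{15}$$

For $c>0$ and $c+x+y>0$, define $F(x,y;c)=cx(x+y)/(c+x+y)$. This function is homogeneous of degree two, and it increases in $y$ when $x>0$. Direct expansion gives
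$$F=x(x+y)-\frac{x(x+y)^2}{c+x+y}=-y(x+y)+\frac{(c+y)(x+y)^2}{c+x+y}.\tag{16}$$

Suppose that all users are myopic in a round. Put $x_i=p_i-1$, $y_i=\sum_{j\ne i}z_{ij}x_j$ and $c_i=n_i+1+S_i$. Then $x_i\le c_i$, $c_i+y_i>0$ and $\int x_i\,df=0$. Since $F=cx-c^2x/(c+x+y)$, (15) gives
$$\mathrm E\Big[\iint F(x_i,y_i;c_i)\,df\,dt\ \Big|\ \mathcal F\Big]\le0.\tag{17}$$
In parts (a) and (c) the ISRs are bounded. By (15) and (16), the integrand is then bounded below, so (17) may be averaged further.

*Proof of (a).* By backward induction, it suffices to show that all users send FS in any round in which all are myopic.

Under (ii), $p_i\le2$, so $x_i/(c_i+x_i+y_i)\le1/2$. The first form in (16) gives $F\ge(x_i^2-y_i^2)/2$. Put $\sigma_i^2=\mathrm E\iint x_i^2$. Then (17) and Minkowski's inequality give $\sigma_i\le\sum_{j\ne i}\bar z_{ij}\sigma_j$. Hence all $\sigma_i$ vanish.

Under (i), put $X=x_1$, $Y=\zeta x_2$, $\alpha_1=z_{12}/\zeta<1$ and $\alpha_2=\zeta z_{21}<1$. Let
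$$F_1=F(X,\alpha_1Y;c_1),\qquad F_2=F(Y,\alpha_2X;\zeta c_2).$$
By homogeneity and (17), $\mathrm E\iint(F_1+F_2)\le0$. We show that $F_1+F_2>0$ unless $X=Y=0$. This is immediate if $XY\ge0$. The two remaining cases are symmetric, so assume $X>0>Y$.

Put $v=\min\{-Y,c_1\}$. Then $\alpha_1Y\ge-v$, so monotonicity and the second form in (16) give
$$F_1\ge F(X,-v;c_1)\ge v(X-v)\ge-Y(X+Y).$$
The last step is an equality if $v=-Y$. Otherwise $-Y>v=c_1\ge X$, and it follows because $t(X-t)$ decreases for $t\ge X/2$. The first form in (16) gives
$$F_2\ge Y(Y+\alpha_2X)>Y(X+Y).$$
Adding the two bounds proves the claim. Hence $X=Y=0$ almost everywhere, almost surely.

*Proof of (b).* Fix $\xi\in(0,1)$. Let $\omega(t)$ be the measure of the set of frequencies where $p_i(t,f)\le\xi$. On this set, user $j$ earns at most $\omega h(\omega n_j)\le\omega h(n_j)+1$. Outside it, user $j$ earns at most $h(\xi z_{ji})$. By Assumption 1, uniformly over strategies and $P\ge1$,
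$$\mathrm E\pi_j\le\log P\cdot\mathrm E\int_0^1\omega\,dt+O_\xi(1).\tag{18}$$
When user $i$ is myopic, $\psi\le1$ and Jensen's inequality give $\mathrm E[I\mid\mathcal F]\ge1-n_i-\xi$ on this set. Since $\int I\,df\le S_i$,
$$\omega\le\min\Big\{1,\frac{S_i}{(1-n_i-\xi)^+}\Big\}.\tag{19}$$
With no sensing instant, user $i$ is always myopic. Insert (19) in (18), let $P\to\infty$, and then let $\xi\to0$.

*Proof of (c).* Both users are myopic in the second round. By (15), $x_i\le2$ and $y_i\le4$ there, so $c_i/(c_i+x_i+y_i)\ge1/7$. If $|y_i|\le|x_i|/2$, then $F\ge x_i^2/14$. Otherwise the second form in (16) gives $F\ge-3y_i^2$. In both cases,
$$F(x_i,y_i;c_i)\ge x_i^2/14-4y_i^2 .$$

Let $A_i$ be the first-round waveform of user $i$. Put $v_i=\mathrm E[z_{ij}^2\mid A_i]\le4$, and let $\sigma_i^2=\mathrm E[\iint x_i^2\mid A_1,A_2]$, with the integral taken over the second round. Given $(A_1,A_2)$, the private information of one user is still independent of that of the other. So (17) gives $\sigma_i^2\le56v_i\sigma_j^2$ for both users.

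It follows that on the event $\{v_i<1/(4\cdot56^2)\}$ both users send FS in the second round. This event depends only on $A_i$, so on it user $i$ is myopic in the first round as well. By Markov's inequality and $z_{ij}^2\le2z_{ij}$, its complement has probability at most $8\cdot56^2\,\mathrm Ez_{ij}$.

Use (19) on the event and $\omega\le1$ on its complement. Then (18) gives $d_j\le(1+8\cdot56^2)\,\mathrm Ez_{ij}$. ∎
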